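# A Sharp Sparsity Threshold for Factor-Augmented Matrix Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an $s$-sparse coefficient can be estimated in the factor-augmented matrix regression of Chen, Fan and Zhu (2024). We consider Gaussian $p_1\times p_2$ covariates whose idiosyncratic covariance is unknown with eigenvalues in $[1,\kappa]$, and whose loading spaces have leverages at most $\mu/p_1$ and $\mu/p_2$, for fixed $\kappa>1$ and $\mu\ge2$. Let
$$s^*=\frac{2\kappa}{(1+\kappa)^2}\cdot\frac{p_1\wedge p_2}{\mu}.$$
If $s<s^*-1/2$, the coefficient is identifiable, however weak the factors are. If $s>s^*$ and the factors may act directly on the response, it is not identifiable, however strong they are. Write $d=p_1p_2$, and let $\sigma$ and $\rho$ bound the noise and the direct factor effect. With no condition on factor strength, the minimax Frobenius error has order
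$$(\sigma+\rho)\sqrt{s\log(ed/s)/n}+\rho\,(s/d)^{1/4}\,\mathbf 1\{s>s^*\},$$
provided that $p_1\wedge p_2$ is large, $s/d$ and $s\log(ed/s)/n$ are small, and $s/s^*$ is bounded away from one. Up to a constant fraction of $s^*$, a sequence of convex programs attains this rate without estimating the factors. Identification fails for row-wise and column-wise sparsity, already with one nonzero row or column.

*Keywords:* Matrix factor models; Factor-augmented regression; Weak factors; Identifiability; Minimax lower bounds.

## 1 Introduction

A country-by-indicator table of economic data is often driven by a few latent factors. An outcome such as next quarter's output may respond both to these factors and to individual entries of the table. Chen, Fan and Zhu (2024) describe this situation by the factor-augmented matrix regression (FAMAR)
$$
\begin{cases}
y_i=\langle A^*,F_i\rangle+\langle B^*,U_i\rangle+\varepsilon_i,\\
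X_i=RF_iC^\top+U_i,
\end{cases}\qquad i\in[n].\tag{1}
$$
Only $y_i$ and the $p_1\times p_2$ matrix $X_i$ are observed. The factor matrix $F_i$ is $k_1\times k_2$, the matrices $R$ and $C$ are loadings, and $U_i$ is idiosyncratic. With $\Phi^*=A^*-R^\top B^*C$, the first equation becomes
$$y_i=\langle B^*,X_i\rangle+\langle\Phi^*,F_i\rangle+\varepsilon_i.\tag{2}$$
The direct factor effect $\Phi^*$ is what separates FAMAR from ordinary matrix regression.

For sparse $B^*$, Chen, Fan and Zhu estimate the factors and then apply the Lasso. Their Theorem 15 requires pervasive factors and an irrepresentable condition, and their Corollary 16 gives an explicit rate when $\Phi^*=0$. The regression step is analyzed as in the vector model, and they suggest that row-wise and column-wise sparsity can be treated analogously. We ask how far these results can be improved when $\Phi^*\neq0$ and $\Sigma=\operatorname{Cov}(\operatorname{vec}U_i)$ is unknown. Two examples show what is at stake.

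**Example 1 (Factor adjustment leaves a bias).** Take one standard normal factor, $R=\sqrt\theta\,r$ and $C=q$, where $r,q$ are unit vectors and $r_1=0$. Put $\gamma=\operatorname{vec}(rq^\top)$, and let $e$ be the coordinate vector of entry $(1,1)$. Let $B^*=0$, $A^*=\rho$ and $\Sigma^{-1}=\frac23I+\frac13(\gamma e^\top+e\gamma^\top)$. With independent Gaussian components,
$$\mathbb E(y_i\mid X_i)=\frac{\rho\sqrt\theta}{3+2\theta}\,(2\gamma+e)^\top\operatorname{vec}X_i.$$
Give the FAMAR Lasso the true loadings as its projection matrices. Its fitted values are then $(a\gamma+\operatorname{vec}\widehat B)^\top\operatorname{vec}X_i$ with $a$ unpenalized. As $n\to\infty$ with fixed dimensions and vanishing penalty, the fitted coefficient converges to the population regression vector. Since $e^\top\gamma=0$, we get $\widehat B_{11}\to\rho\sqrt\theta/(3+2\theta)$, although $B^*=0$.

**Example 2 (One nonzero row).** Changing one entry of the row loading changes the factor's contribution to $\operatorname{Cov}(X_i,y_i)$ in one row only. A change in that row of $B^*$ can cancel it, while a change in $\Sigma$ keeps the law of $X_i$ fixed. Proposition 6 carries this out exactly.

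We show that the bias in Example 1 is removable, that the ambiguity in Example 2 is not, and where one situation turns into the other. In the Gaussian class of Assumption 4, the boundary is
$$s^*=\frac{2\kappa}{(1+\kappa)^2}\cdot\frac{p_1\wedge p_2}{\mu},\tag{3}$$
where $\kappa$ bounds the condition number of $\Sigma$ and $\mu$ bounds the normalized leverages of the loadings. A fixed fraction below $s^*$, the usual sparse regression rate is attainable without pervasiveness, pre-training, an irrepresentable condition, or knowledge of $k_1,k_2$. Above $s^*$, an error remains that no sample size can reduce. The threshold comes from the Kronecker structure of the loadings: with unstructured loadings, identification fails already at $s=1$.

Factor adjustment for vector covariates is studied by Fan, Ke and Wang (2020) and Fan, Lou and Yu (2024). Ćevid, Bühlmann and Meinshausen (2020) and Guo, Ćevid and Bühlmann (2022) treat the vector form of (2) as hidden confounding with a general well-conditioned $\Sigma$. Their guarantees use growing factor strength to make the confounding bias negligible. Wang et al. (2017) and Miao et al. (2023) obtain exact identification from sparsity when the loadings are themselves identifiable, for example because the noise covariance is diagonal. In our class the law of $X_i$ does not determine the loading spaces. Hou, Gao and Tsay (2026) allow weak matrix factors, but their regression has no idiosyncratic term. We know of no earlier result that locates the threshold (3), or that estimates $B^*$ at the sparse rate for arbitrary factor strength and unstructured $\Sigma$.

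Several ingredients are borrowed. Counting nonzero entries by row and column comes from sparse plus low-rank decomposition (Chandrasekaran et al., 2011; Hsu, Kakade and Zhang, 2011). The constant $4\kappa/(1+\kappa)^2$ is that of Kantorovich's (1948) inequality. Annihilating factors in a moment condition resembles quasi-differencing in panels (Ahn, Lee and Schmidt, 2013).

Section 2 develops the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the supplementary material.

## 2 Estimation of the Sparse Coefficient

Write $p=p_1\wedge p_2$, $d=p_1p_2$ and
$$\delta=\sqrt{s\log(ed/s)/n},\qquad 1\le s\le d.$$
We identify $p_1\times p_2$ matrices with their vectorizations. Thus $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\Sigma$ acts on matrices. Let $\|H\|_{(s)}$ be the Euclidean norm of the $s$ entries of $H$ that are largest in magnitude, and put $N(H)=\|H\|+\|H\|_1/\sqrt s$. For $z\in\mathbb R^n$, put $\|z\|_n=\|z\|/\sqrt n$. The orthogonal projection onto the column space of a matrix $R$ is $P_R$.

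### 2.1 Projecting the Residual Covariance

Let $\mathbb X$ be the $n\times d$ design matrix, and define
$$\operatorname{res}(B)=y-\mathbb XB,\qquad G(B)=\frac1n\sum_{i=1}^n\big(y_i-\langle B,X_i\rangle\big)X_i.$$
When $F_i,U_i,\varepsilon_i$ are independent and centered, (1) and (2) give
$$\mathbb E\,G(B)=L+\Sigma(B^*-B)\quad\text{for some }L\text{ with }L=P_RLP_C.\tag{4}$$
At $B=B^*$ the expected residual covariance therefore has low rank, whatever $\Sigma$ and the factor strengths are. We look for a sparse $B$ with this property.

**Definition 3 (Flat projections).** An orthogonal projection $P$ on $\mathbb R^m$ is *$\mu$-flat* if $P_{jj}\le\mu/m$ for every $j$.

Given a class $\mathcal B$ of $s$-sparse matrices, let
$$(\widehat B,\widehat Q)\in\operatorname*{argmin}_{B\in\mathcal B,\ Q\ \mu\text{-flat on }\mathbb R^{p_2}}\Big\{\|G(B)(I-Q)\|_{(s)}+\delta\,\|\operatorname{res}(B)\|_n\Big\}.\tag{5}$$
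This estimator uses only $\mathcal B$, $s$ and $\mu$. The optimization is not convex.

### 2.2 A Convex Algorithm

We can also remove the low-rank term in (4) by regressing each row on all rows, using small weights. For a $p_1\times p_2$ matrix $G$, choose
$$a_j\in\operatorname*{argmin}_{\|a\|^2\le\mu/p_1}\|G^\top(e_j-a)\|,$$
and let $\mathcal D(G)$ have $j$th row $(e_j-a_j)^\top G$. Small weights average out noise, as in diversified projections (Fan and Liao, 2022) and synthetic controls (Arkhangelsky et al., 2021).

The algorithm uses $\mathcal D(G(B))$ as its search direction. It restarts on shrinking balls, as in Agarwal, Negahban and Wainwright (2012). Let $\mathcal H_s$ keep the $s$ largest entries in magnitude. The input $\nu$ bounds the standard deviation of $\langle\Phi^*,F_i\rangle+\varepsilon_i$.

> **Algorithm 1.** Input: $s,\mu,\kappa,\nu$ and a constant $M_1$.
>
> 1. Let $\mathcal K_0=\{B:\|\operatorname{res}(B)\|_n\le2\nu\}$. Minimize $\|B\|_1$ over $\mathcal K_0$, and set $\bar B=\mathcal H_s(B)$ and $\tau=16\nu$.
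> 2. While $\tau>M_1\nu\delta$:
>    - Set $\mathcal K=\{B\in\mathcal K_0:N(B-\bar B)\le3\tau\}$ and $B=\operatorname{Proj}_{\mathcal K}(\bar B)$.
>    - Repeat $\lceil8\kappa\rceil$ times: $B\leftarrow\operatorname{Proj}_{\mathcal K}\big(B+\kappa^{-1}\mathcal D(G(B))\big)$.
>    - Set $\bar B\leftarrow\mathcal H_s(B)$ and $\tau\leftarrow\tau/2$.
> 3. Output $\bar B$.

In total it solves $O(\kappa p_1\log n)$ second-order cone programs of polynomial size. Any estimator in this paper is set to zero if one of its defining programs has no solution.

### 2.3 Spectral Adjustment

To complete the minimax rate we use best-subset versions of two existing methods. For an $n\times n$ matrix $\Omega$, let
$$\widehat B_\Omega\in\operatorname*{argmin}_{\|B\|_0\le s}\ \operatorname{res}(B)^\top\Omega\operatorname{res}(B).\tag{6}$$
The first choice is the Lava weighting of Chernozhukov, Hansen and Liao (2017),
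$$\Omega_1=\big(I+\mathbb X\mathbb X^\top/(nt)\big)^{-1},\qquad t=\sqrt{d/s}+d/n.$$
The second is principal component adjustment, $\Omega_2=I-\widehat P$. Here $\widehat P$ projects onto the eigenvectors of $\mathbb X\mathbb X^\top/n$ with eigenvalues above $\theta/16$, where $\theta$ is a lower bound on factor strength.

## 3 Theoretical Results

### 3.1 The Identification Threshold

**Assumption 4.** Fix $\kappa>1$, $\mu\ge2$ and $\sigma,\rho,\theta\ge0$. The observations are i.i.d. from (1), with $p\ge2$, and the following hold.

- (a) $F_i,U_i,\varepsilon_i$ are independent centered Gaussian. The matrices $R,C$ have full column rank, and $\operatorname{Cov}(\operatorname{vec}F_i)$ is nonsingular.
- (b) $I\preceq\Sigma\preceq\kappa I$.
- (c) $P_R$ and $P_C$ are $\mu$-flat.
- (d) $\operatorname{Var}(\varepsilon_i)\le\sigma^2$ and $\operatorname{Var}\langle\Phi^*,F_i\rangle\le\rho^2$.
- (e) The nonzero eigenvalues of $\operatorname{Cov}(\operatorname{vec}(RF_iC^\top))$ are at least $\theta$.

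Condition (c) holds with constant $\mu$ for pervasive loadings with bounded rows, and it implies $k_1,k_2\le\mu$. Pervasiveness corresponds to $\theta\asymp d$. The choice $\theta=0$ leaves the strengths unrestricted, and we then read $\theta^{-1/2}$ as $\infty$.

Let $\mathcal P_s$ be the set of models that satisfy Assumption 4 and $\|B^*\|_0\le s$. Fix a margin $\eta\in(0,1)$. All constants $c,c_0,M,M_0,M_1$, and those implicit in $\asymp$, are positive and depend only on $(\kappa,\mu,\eta)$.

**Theorem 5.** *Let $s^*$ be given by (3), and let $\theta\ge0$ be arbitrary.*

*(i) If $s<s^*-1/2$, then two models in $\mathcal P_s$ with the same law of $(y_i,X_i)$ have the same $B^*$.*

*(ii) If $s>s^*$ and $\rho>0$, there are two models in $\mathcal P_s$ with the same law of $(y_i,X_i)$ and coefficients $B_+\ne B_-$. If $s\ge(1+\eta)s^*$, they can be chosen so that*
$$\|B_+-B_-\|\ge c\rho\min\{\theta^{-1/2},(s/d)^{1/4}\}.\tag{7}$$

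The theorem leaves at most one integer $s$ undecided. The next result covers group sparsity and unstructured loadings.

**Proposition 6.** *(i) There are two models satisfying Assumption 4 that have the same law of $(y_i,X_i)$, whose coefficients are supported on the first row, and for which*
$$\|B_+-B_-\|\ge c\rho\min\{\theta^{-1/2},p_1^{-1/4}\}.$$
*The same holds for the first column, with $p_2$ in place of $p_1$.*

*(ii) Allow the common component to be $\Gamma f_i$ for any $\Gamma$ such that $P_\Gamma$ is $\mu$-flat on $\mathbb R^d$, keeping the other conditions. Then for every $1\le s\le d/2$ there are two models with the same law whose $s$-sparse coefficients satisfy (7).*

**Remark 1.** The examples in Proposition 6(i) use simple noise. Their $\Sigma$ is a rank-two perturbation of a multiple of the identity, and it is diagonal in a product of two orthonormal bases. Hence $U_i=O_1Z_iO_2$, where $O_1,O_2$ are orthogonal and $Z_i$ has independent entries with unequal variances.

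### 3.2 Statistical Convergence of the Estimators

**Theorem 7.** *Suppose that Assumption 4 holds with any $\theta\ge0$, that $p\ge M_0$, and that $\delta\le c_0$. Let $B^*\in\mathcal B$, where either*

- *(a) $\mathcal B$ consists of all $s$-sparse matrices, and $s\le(1-\eta)s^*$; or*
- *(b) $\mathcal B$ consists of the $s$-sparse matrices in which the fraction of nonzero entries in each row and each column is at most $(1-\eta)s^*/(2p)$.*

*Then, with probability at least $1-M/d$, the estimator (5) satisfies*
$$\|\widehat B-B^*\|\le M(\sigma+\rho)\delta.$$

Part (b) allows $s$ of order $d$. The obstruction is therefore the concentration of nonzero entries in a row or column.

**Theorem 8.** *Suppose that the model lies in $\mathcal P_s$ with any $\theta\ge0$, that $s\le c_0p$, and that $\delta\le c_0$. Run Algorithm 1 with $\nu=\sigma+\rho$ and a sufficiently large constant $M_1$. With probability at least $1-M/d$, its output satisfies $\|\bar B-B^*\|\le M_1(\sigma+\rho)\delta$.*

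**Proposition 9.** *Suppose that the model lies in $\mathcal P_s$, that $s\le c_0d$, and that $\delta\le c_0$. With probability at least $1-M/d$:*

*(i) $\|\widehat B_{\Omega_1}-B^*\|\le M\{(\sigma+\rho)\delta+\rho(s/d)^{1/4}\}$;*

*(ii) if $\theta\ge M_0(1+d/n)$, then $\|\widehat B_{\Omega_2}-B^*\|\le M\{\sigma\delta+\rho\theta^{-1/2}\}$.*

### 3.3 The Minimax Rate

Define the minimax error by
$$\mathfrak R=\inf\Big\{x\ge0:\ \inf_{\widetilde B}\sup_{\mathcal P_s}\mathbb P\big(\|\widetilde B-B^*\|>x\big)\le1/4\Big\}.$$

**Theorem 10.** *Suppose that $p\ge M_0$, $s\le c_0d$, $\delta\le c_0$ and $|s/s^*-1|\ge\eta$. If $\theta=0$, or $\theta\ge M_0(1+d/n)$, or $\rho\le\sigma$, then*
$$
\mathfrak R\asymp
\begin{cases}
\sigma\delta+\rho\min\{\theta^{-1/2},\ \delta\},&s<s^*,\\
\sigma\delta+\rho\min\{\theta^{-1/2},\ \delta+(s/d)^{1/4}\},&s>s^*.
\end{cases}\tag{8}
$$
*The lower bound holds for all $\theta,\rho,\sigma\ge0$. It remains valid when the estimator also receives up to $n$ independent unlabeled matrices for pre-training.*

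**Remark 2.** The jump at $s^*$ can be polynomial in the dimension even when $n\ll d$. Take $p_1=p_2=p$, $\sigma=\rho=1$, $\theta=0$ and $n\asymp p^{7/4}$. The minimax error has order $p^{-3/8}\sqrt{\log p}$ at $s=\lfloor0.99s^*\rfloor$, and order $p^{-1/4}$ at $s=\lceil1.01s^*\rceil$.

**Remark 3.** Under pervasiveness, the irreducible error above the threshold has order $\rho/\sqrt{p_1p_2}$. By Theorem 5, no amount of labeled or pre-training data reduces it. In this case the two lines of (8) differ in order only when $n\gg ds\log(ed/s)$. In high dimensions, the main gain from the Kronecker structure is thus that pervasiveness can be dropped.

**Remark 4.** When $\Phi^*=0$, Proposition 9(i) gives the classical rate $\sigma\delta$ (Raskutti, Wainwright and Yu, 2011). The aspect-ratio factor $(p_1/p_2\vee p_2/p_1)^{1/2}$ in Corollary 16 of Chen, Fan and Zhu is therefore not intrinsic under Assumption 4. For a given $d$, the shape of the matrix enters (8) only through $s^*$.

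## 4 Conclusion

In Gaussian FAMAR with flat loading spaces and an unknown well-conditioned idiosyncratic covariance, the Kronecker structure identifies a sparse coefficient up to the threshold (3) and no further. Row-wise and column-wise sparsity fall on the wrong side of this threshold, so identifying such coefficients requires further restrictions, for example on $\Sigma$ or $\Phi^*$.

Three questions remain. Algorithm 1 is guaranteed only up to a constant fraction of $s^*$. We have not determined the rate as $s/s^*\to1$. Finally, our bounds need not match when $\rho>\sigma$ and $0<\theta<M_0(1+d/n)$.

---

# Supplementary Material

## A Notations

Put
$$\bar\kappa=\frac{\kappa+1}2,\qquad\beta=\frac{\kappa-1}{\kappa+1},\qquad\nu=\sigma+\rho.$$
Then $\bar\kappa(1-\beta)=1$, $\bar\kappa(1+\beta)=\kappa$ and $1-\beta^2=2\mu s^*/p$. The constants $c$ and $M$ may change from line to line.

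After standardizing the factors, the model reads
$$\mathbb X=\mathbb F\Gamma^\top+\mathbb U,\qquad y=\mathbb XB^*+\mathbb F\phi+\varepsilon.$$
Here $\mathbb F$ is an $n\times k$ standard Gaussian matrix, $k=k_1k_2\le\mu^2$, $\|\phi\|\le\rho$ and $\Gamma^\top\Gamma\succeq\theta I$. Let the columns of $V$ be an orthonormal basis of $\operatorname{col}\Gamma$. The projection $VV^\top=P_C\otimes P_R$ has diagonal entries at most $\mu^2/d$.

Splitting $h$ into its $s$ largest entries and the rest gives
$$|\langle v,h\rangle|\le N(v)\,\|h\|_{(s)}.\tag{9}$$
If $v$ is $2s$-sparse, then $N(v)\le3\|v\|$.

Each column of a $\mu$-flat projection has $\ell_1$-norm at most $\sqrt\mu$. For $\mu$-flat $P,Q$ we therefore have
$$N(PH)\vee N(HQ)\le\sqrt\mu\,N(H),\qquad\|H(I-Q)\|_{(s)}\le M\|H\|_{(s)}.\tag{10}$$
The second bound follows from the first and (9), because $\|H\|_{(s)}$ is the supremum of $\langle v,H\rangle$ over $s$-sparse unit $v$.

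## B Analysis of the Identification Threshold

We begin with two lemmas, one for each side of the threshold.

**Lemma 11.** *Let $P,Q$ be $\mu$-flat and $I\preceq\Sigma\preceq\kappa I$. Suppose that $\Delta$ has at most $m_1$ nonzero entries in each column and at most $m_2$ in each row. Put $\Delta^\circ=(I-P)\Delta(I-Q)$ and $\omega=\mu(m_1/p_1+m_2/p_2)$. Then*
$$\langle\Delta^\circ,\Sigma\Delta\rangle\ge\frac{\bar\kappa}2(1-\beta^2-\omega)\|\Delta\|^2.$$
*If $\Delta$ is $2s$-sparse, the inequality holds with $\omega=(2s+1)\mu/p$.*

*Proof.* If $x$ is supported on $S$, then $x^\top Px\le\operatorname{tr}(P_{SS})\|x\|^2\le|S|\mu\|x\|^2/p_1$. Apply this to each column of $\Delta$, and its analogue for $Q$ to each row. The two terms in $\Delta-\Delta^\circ=P\Delta+(I-P)\Delta Q$ are orthogonal, so
$$\|\Delta-\Delta^\circ\|^2\le\|P\Delta\|^2+\|\Delta Q\|^2\le\omega\|\Delta\|^2.$$
The map $\Delta\mapsto\Delta^\circ$ is an orthogonal projection. Hence $\langle\Delta^\circ,\Delta\rangle=\|\Delta^\circ\|^2\ge(1-\omega)\|\Delta\|^2$. Since $\|\Sigma-\bar\kappa I\|_{\rm op}\le\bar\kappa\beta$,
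$$\langle\Delta^\circ,\Sigma\Delta\rangle\ge\bar\kappa\big(\|\Delta^\circ\|^2-\beta\|\Delta^\circ\|\|\Delta\|\big)\ge\frac{\bar\kappa}2\big(\|\Delta^\circ\|^2-\beta^2\|\Delta\|^2\big).$$
This proves the first claim. A row and a column share one entry, so the largest row count and the largest column count sum to at most $\|\Delta\|_0+1$. This proves the second. ∎

**Lemma 12.** *Let $\gamma,v\in\mathbb R^d$ be orthonormal, $0<g\le1$, and $(1+g)I\preceq\Sigma_0\preceq(\kappa-g)I$. Suppose that $h=\Sigma_0^{-1}v$ is orthogonal to $\gamma$. For $\vartheta\ge1$, put*
$$\alpha=\frac g{2\vartheta},\qquad\Gamma_\pm=\sqrt\vartheta(\gamma\pm\alpha v),\qquad\Sigma_\pm=\Sigma_0+\vartheta\gamma\gamma^\top-\Gamma_\pm\Gamma_\pm^\top.$$
*Let $B_--B_+=\rho g\vartheta^{-1/2}h$. Then $I\preceq\Sigma_\pm\preceq\kappa I$ and $\|B_+-B_-\|\ge\rho g/(\kappa\sqrt\vartheta)$. Moreover, the two models*
$$x=\Gamma_\pm f+u,\qquad y=\langle B_\pm,x\rangle+\rho f+\varepsilon,$$
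*with independent $f\sim\mathcal N(0,1)$, $u\sim\mathcal N(0,\Sigma_\pm)$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$, give the same law of $(x,y)$.*

*Proof.* We have $\|\Sigma_\pm-\Sigma_0\|_{\rm op}\le\vartheta(\alpha+\alpha^2)\le g$ and $\|h\|\ge1/\kappa$. This gives the first two claims.

In both models $\operatorname{Cov}(x)=\Sigma_X:=\Sigma_0+\vartheta\gamma\gamma^\top$, and $\Sigma_Xh=v$. Put $\zeta=\rho\sqrt\vartheta\,\alpha$, so that $B_--B_+=2\zeta h$. Then
$$\tilde y:=y-\tfrac12\langle B_++B_-,x\rangle=\mp\zeta h^\top x+\rho f+\varepsilon.$$
Using $\rho h^\top\Gamma_\pm=\pm\zeta h^\top v$, we obtain
$$\operatorname{Cov}(x,\tilde y)=\mp\zeta v+\rho\Gamma_\pm=\rho\sqrt\vartheta\,\gamma,\qquad\operatorname{Var}(\tilde y)=\rho^2+\sigma^2-\zeta^2h^\top v.$$
Neither expression depends on the sign. The centered Gaussian vector $(x,\tilde y)$ thus has the same law in both models, and so does $(x,y)$. ∎

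From now on, $r\in\mathbb R^{p_1}$ is the unit vector that is constant and positive on its last $\lceil p_1/2\rceil$ coordinates and zero elsewhere. Its squared entries are at most $2/p_1$.

### B.1 Proof of Theorem 5

*Part (i).* Let the two models have coefficients $B,B'$, and put $\Delta=B-B'$. Compute $\mathbb E\,G(B')$ by (4) under each model. This gives
$$L+\Sigma\Delta=L',\qquad L=P_RL,\qquad L'=L'P_{C'}.$$
The matrix $\Delta^\circ=(I-P_R)\Delta(I-P_{C'})$ is orthogonal to both $L$ and $L'$. Hence $\langle\Delta^\circ,\Sigma\Delta\rangle=0$. The condition $s<s^*-1/2$ says that $(2s+1)\mu/p<1-\beta^2$, so Lemma 11 gives $\Delta=0$.

*Part (ii).* By transposition we may assume $p_2=p$. Define a nonnegative unit vector $q\in\mathbb R^p$ by
$$q_j^2=\min\{1,j\mu/p\}-\min\{1,(j-1)\mu/p\}.$$
Then $P_q$ is $\mu$-flat. Let $\ell=2s\wedge p$, and let $\tilde q$ keep the first $\ell$ entries of $q$ and vanish elsewhere. Define $\beta'\ge0$ by
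$$\beta'^2=1-\|\tilde q\|^2=\big(1-(1-\beta^2)s/s^*\big)_+.$$
Since $s>s^*$, we have $\beta'<\beta$.

We next construct a covariance that maps the sparse vector $\tilde q$ to a multiple of $q$. As $q^\top\tilde q=\|\tilde q\|^2$, the vector $\|\tilde q\|^2q-\tilde q$ has norm $\beta'\|\tilde q\|$. There is therefore a symmetric orthogonal matrix $H$, either a reflection or the identity, with $\beta'H\tilde q=\|\tilde q\|^2q-\tilde q$. Put
$$S=\bar\kappa(I+\beta'H),\qquad g=\min\{1,\bar\kappa(\beta-\beta')\}>0.$$
The eigenvalues of $S$ lie in $[1+g,\kappa-g]$, and $S^{-1}q$ is a multiple of $\tilde q$. If $s\ge(1+\eta)s^*$, then $g$ is bounded below in terms of $\kappa$ and $\eta$.

Let $m=\min\{\lfloor2s/\ell\rfloor,\lfloor p_1/2\rfloor\}$. Then $m\ge1$, $m\ell\le2s$ and $m/p_1\ge s/(3d)$. Let $a\in\mathbb R^{p_1}$ equal $m^{-1/2}$ on its first $m$ coordinates and zero elsewhere. Its support is disjoint from that of $r$. Apply Lemma 12 with
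$$\gamma=rq^\top,\qquad v=aq^\top,\qquad\Sigma_0=S\otimes I_{p_1},\qquad\vartheta=\theta\vee\sqrt{d/s}.$$
Here $h=a(S^{-1}q)^\top$ is orthogonal to $\gamma$ and has at most $2s$ nonzero entries. Splitting its support into two parts gives $s$-sparse $B_+$ and $B_-$ with the required difference.

The two models have the form (1), with $R_\pm=\sqrt\vartheta(r\pm\alpha a)$, $C=q$ and $A_\pm=\rho+R_\pm^\top B_\pm q$. Since $\alpha^2\le s/(4d)\le m/p_1$, the squared entries of $r\pm\alpha a$ are at most $2/p_1$. Its norm is at least one, so $P_{R_\pm}$ is $\mu$-flat. Also $\|\Gamma_\pm\|^2\ge\vartheta\ge\theta$. Both models therefore lie in $\mathcal P_s$, and Lemma 12 gives both assertions. ∎

### B.2 Proof of Proposition 6

Apply Lemma 12 with $\Sigma_0=\bar\kappa I$, $g=\min\{1,(\kappa-1)/2\}$ and $B_+=0$. Then $B_-$ is a multiple of $v$.

For (i), let $q\in\mathbb R^{p_2}$ be the constant unit vector, and take $\gamma=rq^\top$, $v=e_1q^\top$ and $\vartheta=\theta\vee\sqrt{p_1}$. The loadings are $\sqrt\vartheta(r\pm\alpha e_1)$ and $q$. Their projections are $\mu$-flat because $\alpha^2\le1/p_1$. Transposition gives the claim for columns.

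For (ii), let $\gamma$ be the unit vector that is constant on the last $\lceil d/2\rceil$ coordinates, and let $v$ be the unit vector that is constant on the first $s$, both being zero elsewhere. Take $\vartheta=\theta\vee\sqrt{d/s}$. Then $\alpha^2/s\le1/d$, so $P_{\Gamma_\pm}$ is $\mu$-flat. ∎

## C Analysis of the Estimators

### C.1 Concentration Bounds

We use three standard facts. Note that $n\delta^2\ge s\vee\log d$.

**(G1)** Let $\mathcal V$ be a union of at most $(ed/s)^{2s}$ subspaces of dimension at most $2s$. Let $\xi$ be centered Gaussian with $\operatorname{Var}\langle v,\xi\rangle\le\|v\|^2/n$ on $\mathcal V$. With probability at least $1-1/d$, we have $|\langle v,\xi\rangle|\le M\delta\|v\|$ on $\mathcal V$. This follows from a union bound over $1/2$-nets of size $5^{2s}$.

**(G2)** For an $n\times m$ standard Gaussian matrix $Z$, with probability at least $1-2e^{-x^2/2}$, every unit $v$ satisfies $\big|\|Zv\|-\sqrt n\big|\le\sqrt m+x$ (Davidson and Szarek, 2001).

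**(G3)** For independent standard normal $\xi_j$ and $w_j\ge0$, with probability at least $1-2e^{-x}$, we have $|\sum_jw_j(\xi_j^2-1)|\le2\|w\|\sqrt x+2\|w\|_\infty x$ (Laurent and Massart, 2000).

**Lemma 13.** *Suppose that Assumption 4 holds and $\delta\le c_0$. Put $\widehat\Sigma=\mathbb U^\top\mathbb U/n$ and $\lambda=\operatorname{tr}\{\Sigma(I-VV^\top)\}$. With probability at least $1-M/d$:*

- *(a) $\|(\widehat\Sigma-\Sigma)v\|_{(s)}\le M\delta N(v)$ for all $v$;*
- *(b) $\|\mathbb U^\top z/n\|_{(s)}\le M\delta\|z\|_n$ for all $z$ in the span of $\varepsilon$ and the columns of $\mathbb F$;*
- *(c) $\|a\|/2\le\|\mathbb Fa\|_n\le2\|a\|$ for all $a$, and $\|\varepsilon\|_n\le2\sigma$;*
- *(d) $\|\mathbb UV\|_{\rm op}\le M\sqrt n$ and $\|\mathbb U\|_{\rm op}^2\le M(n+d)$;*
- *(e) $\|\mathbb U(I-VV^\top)\mathbb U^\top-\lambda I\|_{\rm op}\le M(n+\sqrt{nd})$.*

*Proof.* By (G2) and a union bound over pairs of supports, $|v^\top(\widehat\Sigma-\Sigma)w|\le M\delta$ for all $s$-sparse unit $v,w$. Thus $\|(\widehat\Sigma-\Sigma)w\|_{(s)}\le M\delta$ for each such $w$. By (9), $|v^\top(\widehat\Sigma-\Sigma)w|\le M\delta N(v)$ for arbitrary $v$. Taking the supremum over $w$ gives (a).

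For (b), condition on $(\mathbb F,\varepsilon)$. Apply (G1) to $\mathbb U^\top z/(n\sqrt\kappa)$ for each $z$ in a $\|\cdot\|_n$-orthonormal basis of the span, which has dimension at most $\mu^2+1$.

Parts (c) and (d) follow from (G2).

For (e), $\mathbb U^\top z\sim\mathcal N(0,\Sigma)$ for every unit $z\in\mathbb R^n$. Apply (G3) with $x=4n$ to $\|(I-VV^\top)\mathbb U^\top z\|^2$, and take a union bound over a $1/4$-net of size $9^n$. ∎

We work on this event for the rest of Section C. Part (c) gives $\|\operatorname{res}(B^*)\|_n\le2\nu$. Parts (a) and (b), with (9), give
$$\big|\|\mathbb Uv\|_n^2-v^\top\Sigma v\big|\le M\delta N(v)^2,\qquad\|P_{\mathbb F}\mathbb Uv\|_n\le M\delta N(v).\tag{11}$$
In particular $\|\mathbb Uv\|_n\le MN(v)$. For small $c_0$, it also follows that
$$\|\mathbb Xv\|_n\ge\|(I-P_{\mathbb F})\mathbb Uv\|_n\ge\|v\|/2\qquad\text{whenever }N(v)\le3\|v\|.\tag{12}$$

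The next lemma is the sample version of (4). Its error bound does not involve the factor strengths.

**Lemma 14.** *On the event of Lemma 13, every $B$ satisfies, with $\Delta=B^*-B$,*
$$G(B)=L(B)+\Sigma\Delta+E(B),$$
*where $L(B)=P_RL(B)P_C$ and $\|E(B)\|_{(s)}\le M\delta\{N(\Delta)+\|\operatorname{res}(B)\|_n\}$.*

*Proof.* Write $\operatorname{res}(B)=\mathbb U\Delta+z$ with $z=\mathbb F(\phi+\Gamma^\top\Delta)+\varepsilon$. The decomposition holds with
$$L(B)=\Gamma\mathbb F^\top\operatorname{res}(B)/n\in\operatorname{col}\Gamma,\qquad E(B)=(\widehat\Sigma-\Sigma)\Delta+\mathbb U^\top z/n.$$
Now use Lemma 13(a), (b) and $\|z\|_n\le\|\operatorname{res}(B)\|_n+MN(\Delta)$. ∎

### C.2 Proof of Theorem 7

By (12), the sublevel sets in (5) are compact, so a minimizer exists. Lemma 14 gives $G(B^*)(I-P_C)=E(B^*)(I-P_C)$. By (10), the objective at $(B^*,P_C)$ is at most $M\nu\delta$. Consequently
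$$\|G(\widehat B)(I-\widehat Q)\|_{(s)}\le M\nu\delta,\qquad\|\operatorname{res}(\widehat B)\|_n\le M\nu.$$

Put $\Delta=B^*-\widehat B$ and $\Delta^\circ=(I-P_R)\Delta(I-\widehat Q)$. By (10), $N(\Delta^\circ)\le M\|\Delta\|$. Also $\Delta^\circ=\Delta^\circ(I-\widehat Q)$, and $\Delta^\circ$ is orthogonal to $L(\widehat B)$. Lemma 14 and (9) then give
$$
\langle\Delta^\circ,\Sigma\Delta\rangle
=\langle\Delta^\circ,G(\widehat B)(I-\widehat Q)\rangle-\langle\Delta^\circ,E(\widehat B)\rangle
\le M\delta\|\Delta\|\,(\nu+\|\Delta\|).\tag{13}
$$

We bound the left side from below by Lemma 11. In case (a), for $p\ge M_0$,
$$\omega\le(1-\eta)(1-\beta^2)+\mu/p\le(1-\eta/2)(1-\beta^2).$$
In case (b), the fraction of nonzero entries in each row and column of $\Delta$ is at most $(1-\eta)s^*/p$, so $\omega\le(1-\eta)(1-\beta^2)$. In both cases the left side of (13) is at least $c\|\Delta\|^2$. For small $c_0$ we absorb the term $M\delta\|\Delta\|^2$ and obtain $\|\Delta\|\le M\nu\delta$. ∎

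### C.3 Proof of Theorem 8

Let $\operatorname{rms}(H)$ be the largest root mean square of a row or column of $H$. This is a norm. It satisfies $\operatorname{rms}(H)\le\|H\|/\sqrt p$, and also $\operatorname{rms}(H)\le\|H\|_{(s)}/\sqrt s$ when $s\le p$.

**Lemma 15.** *If $G=L+H$ and $L=P_RLP_C$ with $P_R,P_C$ $\mu$-flat, then $\|\mathcal D(G)-H\|_\infty\le5\mu\operatorname{rms}(H)$.*

*Proof.* Entry $(j,l)$ of $\mathcal D(G)-H$ equals $(e_j-a_j)^\top Le_l-a_j^\top He_l$. The second term is at most $\sqrt\mu\operatorname{rms}(H)$ in absolute value.

Every feasible $a$ has $\|e_j-a\|_1\le2\sqrt\mu$, and hence $\|H^\top(e_j-a)\|\le2\sqrt{\mu p_2}\operatorname{rms}(H)$. The vector $a^*=P_Re_j$ is feasible, and $L^\top(e_j-a^*)=0$. By optimality of $a_j$,
$$\|L^\top(e_j-a_j)\|\le\|H^\top(e_j-a^*)\|+\|H^\top(e_j-a_j)\|\le4\sqrt{\mu p_2}\operatorname{rms}(H).$$
Since $Le_l=LP_Ce_l$ and $\|P_Ce_l\|\le\sqrt{\mu/p_2}$, the first term is at most $4\mu\operatorname{rms}(H)$ in absolute value. ∎

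Put $\Xi(B)=\mathcal D(G(B))-\Sigma\Delta$, where $\Delta=B^*-B$. Lemmas 14 and 15, with $H=\Sigma\Delta+E(B)$, give
$$\|\Xi(B)\|_{(s)}\le M\big(\sqrt{s/p}+\delta\big)N(\Delta)+M\delta\|\operatorname{res}(B)\|_n.\tag{14}$$
We also use $\|\mathcal H_s(B)-B^*\|\le2\|B-B^*\|$, which holds because $\mathcal H_s(B)$ is a closest $s$-sparse matrix to $B$.

We show by induction that $\|\bar B-B^*\|\le\tau$ throughout. Since $B^*\in\mathcal K_0$, the minimizer in Step 1 has $\|B\|_1\le\|B^*\|_1$. Hence $\|\Delta\|_1\le2\sqrt s\|\Delta\|$, and $\|\mathbb X\Delta\|_n\le4\nu$. By (12), $\|\Delta\|\le8\nu$, so $\|\bar B-B^*\|\le16\nu$.

Now suppose that $\|\bar B-B^*\|\le\tau$ and $\tau>M_1\nu\delta$. Then $B^*\in\mathcal K$, and every $B\in\mathcal K$ has $N(\Delta)\le6\tau$. For small $c_0$ and large $M_1$, (14) gives $\|\Xi(B)\|_{(s)}\le\tau/384$ on $\mathcal K$. Let $\Delta^+$ be the error after one projected step. The variational inequality for the projection and (9) give
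$$
\|\Delta^+\|^2\le\big\langle(I-\Sigma/\kappa)\Delta-\Xi(B)/\kappa,\ \Delta^+\big\rangle
\le(1-\kappa^{-1})\|\Delta\|\|\Delta^+\|+\frac{\tau^2}{64\kappa}.
$$
Therefore $\|\Delta^+\|^2\le(1-\kappa^{-1})\|\Delta\|^2+\tau^2/(32\kappa)$. After $\lceil8\kappa\rceil$ steps,
$$\|\Delta\|^2\le36e^{-8}\tau^2+\tau^2/32\le\tau^2/16.$$
Thresholding gives $\|\bar B-B^*\|\le\tau/2$, which completes the induction. At termination $\tau\le M_1\nu\delta$. ∎

### C.4 Proof of Proposition 9

Let $\Omega$ be either weight matrix. It depends only on $\mathbb X$ and satisfies $0\preceq\Omega\preceq I$. Put $\Delta=\widehat B_\Omega-B^*$ and $\chi=\|\Omega^{1/2}\mathbb X\Delta\|_n$. Optimality in (6) gives $\chi^2\le2\Delta^\top\mathbb X^\top\Omega(\varepsilon+\mathbb F\phi)/n$. Condition on $\mathbb X$, and apply (G1) to a rescaling of $\Omega^{1/2}\varepsilon$ and the spans of $2s$ columns of $\Omega^{1/2}\mathbb X$. Outside a further event of probability $1/d$,
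$$\chi^2\le M\sigma\delta\chi+2\Delta^\top\mathbb X^\top\Omega\mathbb F\phi/n.\tag{15}$$

*Part (i).* Since $t\ge1+d/n$, Lemma 13(d) gives $\|\mathbb U\|_{\rm op}^2\le Mnt$. Thus
$$\Omega_1^{-1}\preceq MI+2\mathbb F\Gamma^\top\Gamma\mathbb F^\top/(nt),$$
and so $\Omega_1\succeq M^{-1}(I-P_{\mathbb F})$. By (12), $\chi\ge c\|\Delta\|$.

Put $z=\Omega_1\mathbb F\phi$ and $\xi=\mathbb X^\top z/n$. By (9) and (15), it suffices to prove
$$\|\xi\|_{(s)}\le M\rho\{\delta+(s/d)^{1/4}\}.\tag{16}$$
We have $\|z\|_n\le2\rho$. Since $x/(1+x^2/t)\le\sqrt t/2$ for $x\ge0$, we also have $\|\xi\|\le\rho\sqrt t$. Decompose
$$\xi=v+\mathbb U^\top z/n,\qquad v=\Gamma\mathbb F^\top z/n\in\operatorname{col}\Gamma.$$
Then $\|v\|\le M\rho\sqrt t$. Flatness gives
$$\|v\|_{(s)}\le\mu\sqrt{s/d}\,\|v\|\le M\rho\{(s/d)^{1/4}+\sqrt{s/n}\}.$$

It remains to bound $\mathbb U^\top z/n$. By the definition of $\Omega_1$,
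$$z=\mathbb F\phi-\mathbb X\xi/t=\mathbb F\psi-\mathbb U\xi/t,\qquad\psi=\phi-\Gamma^\top\xi/t.$$
Hence $\|\mathbb F\psi\|_n\le\|z\|_n+\|\mathbb U\xi\|_n/t\le M\rho$, and $\|\psi\|\le M\rho$. Substitute the decomposition of $\xi$ and solve for $z$. With $\Omega_0=(I+\mathbb U\mathbb U^\top/(nt))^{-1}$, this gives
$$\frac{\mathbb U^\top z}n=\frac{\mathbb U^\top\Omega_0\mathbb F}n\,\psi-\frac{\mathbb U^\top\Omega_0\mathbb Uv}{nt}.$$

Conditionally on $\mathbb U$, each column of $\mathbb U^\top\Omega_0\mathbb F/n$ is centered Gaussian. On the event of Lemma 13(a), which depends only on $\mathbb U$, its variance along any $s$-sparse unit vector is at most $M/n$. Apply (G1) to the $k\le\mu^2$ columns. Outside an event of probability $M/d$, the first term has $\|\cdot\|_{(s)}$-norm at most $M\delta\|\psi\|\le M\rho\delta$.

By (11) and Lemma 13(d), the second term has $\|\cdot\|_{(s)}$-norm at most
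$$M\|v\|/t\le M\rho t^{-1/2}\le M\rho(s/d)^{1/4}.$$
This proves (16).

*Part (ii).* Write $\sigma_j(\cdot)$ for the $j$th singular value. We have $\sigma_k(\mathbb F\Gamma^\top)\ge\sqrt{n\theta}/2$, and $\|\mathbb U\|_{\rm op}\le\sqrt{n\theta}/8$ for large $M_0$. By Weyl's inequality, $\widehat P$ has rank $k$. Since $(I-P_{\mathbb F})\mathbb X=(I-P_{\mathbb F})\mathbb U$,
$$\|(I-P_{\mathbb F})\widehat P\|_{\rm op}\le\|\mathbb U\|_{\rm op}/\sigma_k(\mathbb X)\le1/2.\tag{17}$$

Put $Z=\mathbb XV=\mathbb F\Gamma^\top V+\mathbb UV$, so that $\sigma_k(Z)\ge\sqrt{n\theta}/4$. Lemma 13(e) and $\theta\ge1+d/n$ give
$$\mathbb X\mathbb X^\top-\lambda I=ZZ^\top+T,\qquad\|T\|_{\rm op}\le Mn\sqrt\theta.$$
All but the top $k$ eigenvalues of the left side are at most $\|T\|_{\rm op}$ in absolute value. Hence $\|\Omega_2ZZ^\top\|_{\rm op}\le2\|T\|_{\rm op}$, and $\|\Omega_2Z\|_{\rm op}\le2\|T\|_{\rm op}/\sigma_k(Z)\le M\sqrt n$. Together with Lemma 13(d), this yields
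$$\|\Omega_2\mathbb F\Gamma^\top w\|_n\le M\|V^\top w\|\qquad\text{for all }w.\tag{18}$$

Taking $w=\Gamma(\Gamma^\top\Gamma)^{-1}\phi$ gives $\|\Omega_2\mathbb F\phi\|_n\le M\rho\theta^{-1/2}$. As $\Omega_2$ is a projection, (15) implies $\chi\le M(\sigma\delta+\rho\theta^{-1/2})$.

Finally, (17) gives $\|\widehat P\mathbb U\Delta\|_n\le\|P_{\mathbb F}\mathbb U\Delta\|_n+\|\mathbb U\Delta\|_n/2$, and flatness gives $\|V^\top\Delta\|\le\mu\sqrt{2s/d}\,\|\Delta\|$. By (11), (12) and (18), for small $c_0$,
$$\chi\ge\tfrac12\|\mathbb U\Delta\|_n-M\big(\delta+\sqrt{s/d}\big)\|\Delta\|\ge\|\Delta\|/8.\qquad∎$$

## D Proof of Theorem 10

### D.1 Lower Bound

We use two standard tools.

- For $m\ge4s$, there are $J$ unit vectors in $\mathbb R^m$, each $s$-sparse, at mutual distance at least $1/2$, with $\log J\ge0.2\,s\log(m/s)$ (Massart, 2007, Lemma 4.10).
- By Fano's inequality, if $J\ge16$ laws each have Kullback–Leibler divergence at most $\frac14\log J$ from a common law, then every test among them has maximal error probability at least $1/2$.

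Let $\gamma=rq^\top$, with $q$ the constant unit vector, and let $\vartheta=\theta\vee1$. The matrix $\gamma$ vanishes on at least $d/3$ entries. Choose the packing $v_1,\dots,v_J$ on these entries. Then $v_j\perp\gamma$ and $\log J\ge cn\delta^2$, and $J\ge16$ for large $M_0$. In both families below the loading is $\sqrt\vartheta\,\gamma$ and $B_j=\tau v_j$. We allow $2n$ labeled observations, which covers the pre-training sample.

*First family.* For $\sigma>0$, take $\Sigma=I$, $\Phi^*=0$ and $\operatorname{Var}(\varepsilon)=\sigma^2$. The divergence from the model with $B=0$ is $n\tau^2/\sigma^2$. Taking $\tau=c\sigma\delta$ gives $\mathfrak R\ge c\sigma\delta$.

*Second family.* For $\rho>0$, let $w\sim\mathcal N(0,\bar\kappa I)$ be independent of $f\sim\mathcal N(0,1)$ and $\varepsilon$. Set
$$u=\big(I+\rho^{-1}\sqrt\vartheta\,\gamma B_j^\top\big)w,\qquad x=\sqrt\vartheta\,\gamma f+u,\qquad y=B_j^\top x+\rho f+\varepsilon.$$
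If $\tau\le c\rho/\sqrt\vartheta$, the eigenvalues of $\operatorname{Cov}(u)$ lie between $\bar\kappa(1-\tau\sqrt\vartheta/\rho)^2$ and $\bar\kappa(1+\tau\sqrt\vartheta/\rho)^2$, and hence in $[1,\kappa]$. The model then belongs to $\mathcal P_s$.

With $\tilde f=f+B_j^\top w/\rho$, we have
$$x=\sqrt\vartheta\,\gamma\tilde f+w,\qquad y=\rho\tilde f+\varepsilon.$$
The data are thus a function of $(w,\tilde f,\varepsilon)$ that does not depend on $j$. By data processing, their divergence from the model with $B=0$ is at most $n\bar\kappa\tau^2/\rho^2$. Take $\tau=c\rho\min\{\delta,\vartheta^{-1/2}\}$. Since $\delta\le1$, this gives $\mathfrak R\ge c\rho\min\{\delta,\theta^{-1/2}\}$.

*Above the threshold.* If $s\ge(1+\eta)s^*$, the two models of Theorem 5(ii) have the same law. Under one of them, any estimator errs by at least $\|B_+-B_-\|/2$ with probability at least $1/2$. Hence $\mathfrak R\ge c\rho\min\{(s/d)^{1/4},\theta^{-1/2}\}$.

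The maximum of the applicable bounds has the order stated in (8).

### D.2 Upper Bound

For $p\ge M_0$, the failure probability $M/d$ is at most $1/4$. Theorem 7(a) gives the bound $M\nu\delta$ below the threshold, and Proposition 9(i) gives $M\{\nu\delta+\rho(s/d)^{1/4}\}$ above it. These bounds prove (8) when $\theta=0$.

When $\theta\ge M_0(1+d/n)$, use whichever of these estimators and $\widehat B_{\Omega_2}$ has the smaller bound. Proposition 9(ii) then gives (8).

It remains to treat $\rho\le\sigma$ with $0<\theta<M_0(1+d/n)$. Here $\nu\delta\le2\sigma\delta$, so only the term $\rho(s/d)^{1/4}$ above the threshold needs attention. If $\theta\le2M_0\sqrt{d/s}$, then
$$(s/d)^{1/4}\le M\min\{\theta^{-1/2},(s/d)^{1/4}\}.$$
Otherwise $1+d/n>2\sqrt{d/s}$, so $d/n>\sqrt{d/s}$. This gives $(s/d)^{1/4}<\sqrt{s/n}\le\delta$, and the term is at most $\sigma\delta$. In both cases (8) follows. ∎
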